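# Finite-sample error bounds for the number of trials in slate comparison tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chierichetti, Kumar, and Tomkins determined how many ranking trials are needed to detect a small quality difference $\epsilon$ between two alternatives. Their theorem assumes Gumbel noise and fixes the slate and the error probability while $\epsilon\to0$. We prove a finite-sample version for a class of smooth log-concave noise distributions that includes the Gumbel and the Gaussian. For error probabilities up to $1/4$, the formula has relative error $O(\kappa\epsilon)$, apart from rounding, whenever $\kappa\epsilon$ is small. Here $\kappa$ is an explicit parameter of the test, bounded for full rankings, and the constants depend only on the noise. Gumbel examples attain this order of error. For full rankings and an arbitrary noise density, we show that an asymptotic formula of this form holds uniformly over slates and these error probabilities if and only if the Fisher information is finite.

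discrete choice | rank tests | sample complexity

**Significance.** Choosing a test involves comparing slate sizes and confidence levels at one given quality difference. A limit theorem for each separate design does not say whether its predictions are simultaneously accurate. Under smooth log-concave noise, we give one error bound for all these choices, with an explicit condition for when it applies. We also exhibit tests outside that condition for which the limiting formula is wrong by an arbitrarily large factor.

---

Two recipes, or two recommendation systems, can be compared by mixing their outputs into a slate and asking a rater to order the items or pick some of them. In the standard models (1, 2), the rater perceives each item's quality with independent additive noise.

Chierichetti, Kumar, and Tomkins (3) found the limiting sample complexity of three families of such tests. Their Theorem 1 needs the quality difference to be small relative to the slate size, the test, and the error probability, with no quantitative dependence. It is also specific to Gumbel noise, and they report seeing no comparable route for Gaussian noise. We address both restrictions.

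For a fixed slate and error probability, the leading coefficient under general smooth noise follows from classical work on locally most powerful rank tests (4, 5) and local asymptotic normality (6). We claim no novelty for that coefficient. For a single growing ranking, there are power expansions under contiguous alternatives (7), Cramér-type tail estimates (8), and results on intermediate efficiency (9). Berry–Esseen bounds for arbitrarily many slates are known under the null hypothesis (10). General finite-sample results determine the sample complexity from divergences up to constant factors (11, 12).

Our contribution is an error bound that keeps the exact leading constant while the slate size, its composition, the number of trials, and the error probability all vary. To our knowledge, the work above does not provide this. The main step bounds the effect of exchanging two items on the probability of *every* answer, however unlikely that answer is.

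## Formal Model

A slate has $s\ge1$ strong and $w\ge1$ weak items, and $n=s+w$. A weak item scores $X$ and a strong item scores $X+\bar\epsilon$. The noise terms have density $f$ and are independent across items and trials. The experimenter must decide whether $\bar\epsilon=0$ or $\bar\epsilon=\epsilon$, for a known $\epsilon>0$. The *sample complexity* $N^*$ is the least number of trials for which some rule, possibly randomized, errs with probability at most $\delta$ under each hypothesis.

Write $\psi=-f'/f$. The noise has *finite Fisher information* if $f$ has an absolutely continuous version and $I=\mathbb E\psi(X)^2<\infty$. We call the noise *regular* if $f$ is positive, continuously differentiable, and log-concave, and if for some $M>0$
$$|\psi(x+h)-\psi(x)|\le M|h|\,(1+|\psi(x)|)\qquad(x\in\mathbb R,\ |h|\le1).$$
Gumbel noise ($\psi(x)=1-e^{-x}$) and its mirror image are regular. So are Gaussian noise ($\psi(x)=x$) and logistic noise ($\psi(x)=\tanh(x/2)$).

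For the order statistics $X_{(1)}>\dots>X_{(n)}$ of $n$ noise terms, set
$$a_j=\mathbb E\,\psi(X_{(j)}).$$

## Families of Tests

Each test has weights $\alpha_1,\dots,\alpha_n$, which sum to zero, and a parameter $\kappa\ge1$.

- **Tier test.** The ranks are cut into at least two prescribed intervals, called tiers, and the rater reports the tier of each item. The weight $\alpha_j$ is the average of the $a_i$ over the tier containing $j$. The parameter $\kappa$ is the least number $\ge1$ with $\sum_j\alpha_j^2e^{|\alpha_j|/\kappa}\le e\sum_j\alpha_j^2$.
- **Ordinal($k$) test.** The rater names the item of rank $k$. Here $\alpha_k=a_k$, the other weights equal $-a_k/(n-1)$, and $\kappa=|a_k|+1/|a_k|$. We assume $a_k\ne0$.

The Permutation test of ref. 3 is the Tier test with singleton tiers. Its Prefix($k$) test has two tiers, of sizes $k$ and $n-k$. Ordered top-$k$ lists and best–worst questions are also Tier tests.

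## Sample Complexity Results

All proofs are in the Appendix. Put
$$q=\operatorname{inverf}(1-2\delta),\qquad J=\frac{sw}{n(n-1)}\sum_{j=1}^n\alpha_j^2,\qquad C=\frac8J.\tag{1}$$

**Theorem 1.** *For every regular noise density there are constants $u_0,K_0>0$ with the following property. For all $s,w\ge1$, every Tier or Ordinal test, all $0<\delta<1/2$, and all $\epsilon>0$ with $\kappa\epsilon\le u_0$,*
$$N^*=\left\lceil\frac{C}{\epsilon^2}\,(q^2+\theta)\right\rceil\quad\text{for some }|\theta|\le K_0\,\kappa\epsilon\,(1+q^2).$$
*In particular, for all $\delta\le1/4$,*
$$N^*=\left\lceil(1\pm O(\kappa\epsilon))\cdot\frac C{\epsilon^2}\cdot\operatorname{inverf}(1-2\delta)^2\right\rceil .$$
*A Tier test with $m$ ranks outside its largest tier has $\kappa=O(\log(en/m))$. Thus $\kappa=O(1)$ for the Permutation test. All implied constants depend only on the noise density.*

We note three consequences.

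- **The earlier theorem is a special case.** Take Gumbel noise and fix $s,w,k,\delta$. This recovers Theorem 1 of ref. 3, with error probability at most $\delta$ in place of $\delta\pm O(\epsilon)$.
- **One threshold on $\epsilon$ serves many designs.** For the Permutation test, and for Prefix($k$) with $k/n$ bounded away from 0 and 1, the relative error is $O(\epsilon)$ for all $\delta\le1/4$. The slate may be arbitrarily large or unbalanced.
- **A simple rule attains the upper bound.** Credit each strong item with the weight of its reported position, and declare a difference if the total over $N$ trials exceeds $N\epsilon J/2$. We call this the *midpoint rule*.

If we ask for uniform convergence without a rate, the admissible noise densities for the Permutation test can be identified exactly.

**Theorem 2.** *Let $f$ be any probability density, and consider the Permutation test. The following are equivalent.*

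1. *The noise has finite Fisher information.*
2. *There are positive numbers $C(s,w)$ such that $N^*=\lceil(1+o(1))\,C(s,w)\,q^2/\epsilon^2\rceil$ as $\epsilon\to0$, uniformly over $s,w\ge1$ and $0<\delta\le1/4$.*

*When they hold, $C(s,w)$ is given by Eq. 1.*

For other tests, the factor $\kappa$ cannot be dropped, even under Gumbel noise. Let $H_n=\sum_{i\le n}1/i$, and let
$$\mathcal R=\lim_{\delta\to0}\frac{N^*}{Cq^2/\epsilon^2}.$$

**Theorem 3.** *Assume Gumbel noise.*

1. *For Ordinal($n$), equivalently Prefix($n-1$), with $s=n/3$ and $\epsilon H_n$ sufficiently small,*
$$\mathcal R=1+\epsilon H_n/6+O(\epsilon+\epsilon^2H_n^2).$$
2. *For Ordinal($k$) with $s=1$, fix $0<a\le1/2$ and $0<\epsilon\le1$, and let $n\to\infty$ with $k/n\to1-e^{a-1}$. If $\epsilon/a$ is sufficiently small, then*
$$\mathcal R=1+\epsilon/a+O(\epsilon+\epsilon^2/a^2)+o(1).$$
*If $a=1-\epsilon/(e^\epsilon-1)$, then $\mathcal R\to\infty$.*

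The parameter $\kappa$ has order $H_n$ in the first example and $1/a$ in the second. Both terms of $|a_k|+1/|a_k|$ are therefore needed.

## Leading Coefficients Compared

Under Gumbel noise $e^{-X}$ is exponential, so $a_j=1-H_n+H_{n-j}$. It follows that
$$\sum_ja_j^2=n-H_n,\qquad\sum_{j\le k}a_j=(n-k)(H_n-H_{n-k}).$$
Substitution in Eq. 1 gives the three coefficients of ref. 3. Every Tier test has $\kappa\le\max(1,\max_j|\alpha_j|)$, so Prefix($k$) has $\kappa\le\max(1,H_n-H_{n-k})$. This is bounded for the choice $k\approx0.8n$ that ref. 3 finds optimal.

Under Gaussian noise the $a_j$ are the expected normal order statistics. The table gives $C$ for some small slates. The two standard noise laws have different scales, so entries should be compared within a column.

| Test | $(s,w)$ | Gumbel | Gaussian |
|---|---|---|---|
| Paired comparison | (1,1) | 32 | $8\pi$ |
| Best of three | (1,2) | 36 | $64\pi/9$ |
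| Worst of four | (2,2) | 15.3 | 17.0 |
| Top two of four | (2,2) | 17.6 | 13.6 |
| Permutation of four | (2,2) | 12.5 | 10.5 |

On four items, asking for the worst beats asking for the top two under Gumbel noise. Gaussian noise reverses this order.

## Discussion

Theorem 1 allows the slate size to depend on $\epsilon$, as it may when rater cost is minimized over designs. For example, take Gumbel noise, small $\epsilon$, and any $\delta\le1/4$. The smallest balanced slate for which a single full ranking suffices then has size $(1\pm O(\epsilon))\,32q^2/\epsilon^2$.

We have not evaluated the constants $u_0$ and $K_0$. We also do not treat large $\epsilon$, or the Partition test, which is the subject of a separate theorem in ref. 3.

## Appendix

### 1. Preliminaries

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $F$ the distribution function of the noise. If $I<\infty$, then $\sum_ja_j=n\mathbb E\psi(X)=0$. Since ranks are independent of order statistics, we also have
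$$\frac1n\sum_j|a_j|\ \ge\ \mathbb E[\psi(X_1)\operatorname{sign}(X_1-X_2)]=-\int f'(2F-1)=2\int f^2>0.\tag{2}$$

We will use an averaging observation. Suppose that finitely many positive numbers $\rho_x$, with mean $\bar\rho$, satisfy $\rho_x\le\rho_{x'}e^{g_x+g_{x'}}$ for all $x,x'$. Averaging over $x'$ and using Jensen's inequality gives
$$|\log(\rho_x/\bar\rho)|\le g_x+\log\operatorname{avg}_{x'}e^{g_{x'}}.\tag{3}$$

In the rest of this section and in section 2, the noise is regular and constants depend only on $f$.

**Lemma 1.** *There is a constant $\kappa_0\ge1$ such that every Tier test satisfies the following.*

1. $\frac1n\sum_je^{|\alpha_j|/\kappa_0}=O(1)$.
2. *The average of $\mathbb E|\psi(X_{(i)})|$ over the tier of $j$ is at most $|\alpha_j|+O(1)$.*
3. $m=O(\sum_j\alpha_j^2)$ *and* $\kappa=O(\log(en/m))$.

*Proof.* (1) Let $h=\min(1,1/(4M))$. If $\psi(x)\ge1$, then $\psi\ge\psi(x)/2$ on $[x-h,x]$, so $f(x)e^{h\psi(x)/2}\le f(x-h)$. Likewise, $f(x)e^{h|\psi(x)|/2}\le f(x+h)$ if $\psi(x)\le-1$. Hence $\mathbb Ee^{h|\psi(X)|/2}<\infty$, and in particular $I<\infty$. Jensen's inequality gives the claim with $\kappa_0=2/h$.

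(2) The average equals $|\alpha_j|$ plus twice the smaller of the tier averages of $\mathbb E\psi^+(X_{(i)})$ and $\mathbb E\psi^-(X_{(i)})$. The first sequence is nonincreasing in $i$, and the second is nondecreasing. Let the tier be $[l,r]$. If $r\ge n/2$, the average of the first sequence over $[l,r]$ is at most its average over $[1,r]$, which is at most $2\mathbb E|\psi(X)|$. Otherwise use the second sequence and $[l,n]$.

(3) The sequence $A_k=\sum_{j\le k}a_j$ is concave and vanishes at $0$ and $n$. By Eq. 2, its maximum is at least $n\int f^2$. Thus $A_k\ge\min(k,n-k)\int f^2$. If $k$ is a boundary between tiers, Cauchy–Schwarz gives
$$\sum_j\alpha_j^2\ge\frac{A_k^2}{\min(k,n-k)}\ge\min(k,n-k)\Big(\int f^2\Big)^2.$$
Some boundary has $\min(k,n-k)\ge m/3$. Indeed, if the largest tier has size at least $n/3$, one of its two ends works. Otherwise there is a boundary in $[n/3,2n/3]$. This proves the first claim.

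By part 1, the mean of $e^{|\alpha_j|/(2\kappa_0)}$ under probabilities proportional to $\alpha_j^2$ is now $O(n/m)$. Jensen's inequality gives the second claim. ∎

### 2. The likelihood of an answer

Place the items in positions $1,\dots,n$ uniformly at random, subject to agreeing with the rater's answer. Let $Z_j$ indicate that position $j$ holds a strong item. Then $Z$ lies in $\Omega=\{z\in\{0,1\}^n:\sum_jz_j=s\}$. The likelihood ratio of the answer is a function of $Z$, so observing the answer is equivalent to observing $Z$.

Let $P_0$ and $P_\epsilon$ be the two laws of $Z$. The law $P_0$ is uniform. Put $T(z)=\sum_j\alpha_jz_j$, which has mean 0 and variance $J$ under $P_0$. Write $z^{ij}$ for $z$ with coordinates $i$ and $j$ exchanged.

We use the Holley–Preston inequality (13, 14). It states that if densities on $\mathbb R^n$ satisfy $g_1(x)g_2(x')\le g_1(x\wedge x')g_2(x\vee x')$ for all $x,x'$, then $\int\phi g_1\le\int\phi g_2$ for every integrable, coordinatewise nondecreasing $\phi$.

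**Lemma 2.** *For every Tier test, all $\epsilon\le1$, and all $z\in\Omega$ with $z_i=1$ and $z_j=0$,*
$$\log\frac{P_\epsilon(z^{ij})}{P_\epsilon(z)}=\epsilon(\alpha_j-\alpha_i)+O\big(\epsilon^2(1+|\alpha_i|+|\alpha_j|)\big).$$

*Proof.* Let $A$ be the set of $x\in\mathbb R^n$ such that $x_l>x_{l'}$ whenever $l$ lies in a better tier than $l'$. Define
$$\Psi(\mu)=\log\int_A\prod_lf(x_l-\mu_l)\,dx,$$
and let $\nu_\mu$ be the probability law on $A$ with density proportional to the integrand. Then $P_\epsilon(z)\propto e^{\Psi(\epsilon z)}$. Since $f'$ is integrable, we may differentiate to get $\partial_l\Psi(\mu)=\mathbb E_{\nu_\mu}\psi(x_l-\mu_l)$.

The set $A$ is closed under coordinatewise minima and maxima. Log-concavity gives
$$f(x-t)f(x'-t')\le f(x'-t)f(x-t')\qquad(x\ge x',\ t\le t').$$
By the Holley–Preston inequality, $\nu_\mu$ is therefore stochastically nondecreasing in $\mu$.

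The set $A$ is also invariant under a common shift of all coordinates, so $\nu_{(\epsilon,\dots,\epsilon)}$ is $\nu_0$ shifted by $\epsilon$. As $\psi$ is nondecreasing, every $\mu\in[0,\epsilon]^n$ satisfies
$$\mathbb E_{\nu_0}\psi(x_l-\epsilon)\le\partial_l\Psi(\mu)\le\mathbb E_{\nu_0}\psi(x_l+\epsilon).$$
Under $\nu_0$, the coordinate $x_l$ is distributed as an order statistic whose rank is uniform in the tier of $l$. Regularity and Lemma 1(2) give
$$\partial_l\Psi(\mu)=\alpha_l+O(\epsilon(1+|\alpha_l|)).$$
Integrate along the segment from $\epsilon z$ to $\epsilon z^{ij}$. ∎

For Ordinal($k$), we have $P_\epsilon(z)\propto e^{rz_k}$ for a log odds ratio $r$. Also, $T(z)$ equals $\frac n{n-1}a_kz_k$ plus a constant.

**Lemma 3.** *For $\epsilon$ below a positive constant, $r=\epsilon\frac n{n-1}a_k+O(\epsilon^2(1+|a_k|))$.*

*Proof.* Let $P$ be the law of $Z$ for the Permutation test under the alternative, and put $\omega_j=1+|a_j|$. Double counting gives
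$$wP(Z_k=1)=\sum_{z:\,z_k=0}\ \sum_{j:\,z_j=1}P(z^{jk}).$$
The numbers $\rho_j=P(Z_j=1\mid Z_k=0)/s$, for $j\ne k$, sum to one. By Lemma 2,
$$e^r=\frac{wP(Z_k=1)}{sP(Z_k=0)}=e^{\epsilon a_k+O(\epsilon^2\omega_k)}\sum_{j\ne k}\rho_j\,e^{-\epsilon a_j+O(\epsilon^2\omega_j)}.$$
Lemma 2 also gives $\rho_i\le\rho_je^{O(\epsilon(\omega_i+\omega_j))}$. By Eq. 3 and Lemma 1(1), it follows that $(n-1)\rho_j=e^{O(\epsilon\omega_j)}$. Subtracting $\sum\rho_j=1$ from the last sum therefore leaves
$$\frac1{n-1}\sum_{j\ne k}\Big(-\epsilon a_j+O\big(\epsilon^2\omega_j^2e^{O(\epsilon\omega_j)}\big)\Big)=\frac{\epsilon a_k}{n-1}+O(\epsilon^2),$$
again by Lemma 1(1). Take logarithms, noting that $a_k/(n-1)=O(1)$. ∎

**Lemma 4.** *For a Tier or Ordinal test and $\epsilon$ below a positive constant, write $P_\epsilon(z)\propto e^{\epsilon T(z)+G(z)}$. There are numbers $c_j\ge0$ and a constant $K=K(f)\ge1$ such that, for all $i,j,z$,*
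$$|\alpha_i-\alpha_j|\le c_i+c_j,\qquad|G(z)-G(z^{ij})|\le K\kappa\epsilon^2(c_i+c_j),\qquad\sum_jc_j^2e^{c_j/\kappa}\le K\sum_j\alpha_j^2.\tag{4}$$

*Proof.* For a Tier test, let $\mathcal B$ be the largest tier if its size is at least $n/3$, and let $\mathcal B$ be empty otherwise. On $\mathcal B$ we have $|\alpha_j|\le3\mathbb E|\psi(X)|$. Put $c_j=0$ on $\mathcal B$ and $c_j=|\alpha_j|+1+3\mathbb E|\psi(X)|$ elsewhere.

Exchanges within $\mathcal B$ change neither $T$ nor $G$. For the other exchanges, the first inequality is immediate and the second follows from Lemma 2. There are at most $3m/2$ positions outside $\mathcal B$, and each has $c_j^2e^{c_j/\kappa}=O(1+\alpha_j^2e^{|\alpha_j|/\kappa})$. The definition of $\kappa$ and Lemma 1(3) give the third inequality.

For Ordinal($k$), take $c_k=n|a_k|/(n-1)$ and all other $c_j=0$. The claims follow from Lemma 3, the identity $\kappa|a_k|=1+a_k^2$, and $c_k\le2\kappa$. ∎

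### 3. Proof of Theorem 1

This section uses only Eq. 4. Constants depend only on $K$, and $u=\kappa\epsilon$ is assumed to be below a small constant. Replacing $(z,\alpha)$ by $(1-z,-\alpha)$ preserves $T$ and Eq. 4, so we may assume $s\le w$. Then $J\ge\frac s{2n}\sum_j\alpha_j^2$.

For $0\le t\le\epsilon$, define
$$Q_t(z)=P_0(z)e^{tT(z)-\Lambda(t)},\qquad\Lambda(t)=\log\mathbb E_{P_0}e^{tT}.$$
We first solve the problem of testing $P_0$ against $Q_\epsilon$, and then transfer the answer to $P_\epsilon$.

#### 3.1. Concentration

Fix $t$, take expectations under $Q_t$, and put $\pi_j=\mathbb EZ_j$. The law $Q_t$ is that of independent Bernoulli variables conditioned on their sum. Such laws have the following two properties (15, 16).

- *Negative correlation:* $\mathbb E\prod_{j\in S}Z_j\le\prod_{j\in S}\pi_j$ for every set $S$.
- *Stochastic covering:* if two feasible assignments to a set of coordinates differ in one place, the conditional laws of the other coordinates can be coupled to differ in one place.

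The next proof adapts the martingale argument of Pemantle and Peres (16) and its weighted form due to Adamczak and Polaczyk (17).

**Lemma 5.** *Suppose that $\gamma_j\ge0$ and $|g(z)-g(z^{ij})|\le\gamma_i+\gamma_j$ on $\Omega$. Then*
$$\log\mathbb Ee^{g-\mathbb Eg}\le16\sum_j\pi_j\gamma_j^2e^{2\gamma_j},\qquad\operatorname{Var}g\le32\sum_j\pi_j\gamma_j^2.$$

*Proof.* Extend $g$ to the cube by $x\mapsto\min_{z\in\Omega}\big(g(z)+\sum_j\gamma_j|x_j-z_j|\big)$. Flipping coordinate $j$ changes this extension by at most $\gamma_j$. Call $j$ *large* if $\gamma_j>1/8$ and *small* otherwise. Let $g_0(z)$ be the value of the extension after the large coordinates are set to zero. Then $|g-g_0|\le Y$, where $Y=\sum_{j\text{ large}}\gamma_jZ_j$.

Reveal the small coordinates in decreasing order of $\gamma_j$. The Doob martingale of $g_0$ has increments $D_j(Z_j-p_j)$, where $p_j$ is the conditional mean of $Z_j$ and $D_j$ is predictable. Stochastic covering gives $|D_j|\le2\gamma_j$.

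For a Bernoulli($p$) variable $\xi$ and $|x|\le1/2$,
$$\mathbb Ee^{x(\xi-p)-x^2\xi}\le\exp\big(p(e^{x-x^2}-1-x)\big)\le1.$$
Taking $x=2D_j$ at each step gives $\mathbb Ee^{2(g_0-\mathbb Eg_0)-V}\le1$, where $V=16\sum_{j\text{ small}}\gamma_j^2Z_j$. By Cauchy–Schwarz,
$$\mathbb Ee^{g-\mathbb Eg}\le e^{\mathbb EY}\big(\mathbb Ee^{V+2Y}\big)^{1/2}.$$
Now $V+2Y=\sum_j\beta_jZ_j$ with $\beta_j=\min(16\gamma_j^2,2\gamma_j)$. Expanding $\prod_j(1+(e^{\beta_j}-1)Z_j)$ and using negative correlation gives
$$\log\mathbb Ee^{V+2Y}\le\sum_j\pi_j(e^{\beta_j}-1)\le16\sum_j\pi_j\gamma_j^2e^{2\gamma_j}.$$
Since $\mathbb EY\le8\sum_j\pi_j\gamma_j^2$, the first claim follows. For the second, apply the first to $xg$ and let $x\to0$. ∎

#### 3.2. Marginals

By Eq. 4, $\sum_j\alpha_j^2=\frac1{2n}\sum_{i,j}(\alpha_i-\alpha_j)^2\le2\sum_jc_j^2$. Chebyshev's sum inequality and Eq. 4 then give $\operatorname{avg}_je^{c_j/\kappa}\le2K$. Hence $\operatorname{avg}_je^{2\epsilon c_j}\le(2K)^{2u}$.

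An exchange of coordinates shows that $\pi_i\le\pi_je^{\epsilon(c_i+c_j)}$. By Eq. 3, $\pi_j=O(\frac sne^{\epsilon c_j})$, and so
$$\sum_j\Big(\pi_j+\frac sn\Big)c_j^2e^{c_j/(2\kappa)}=O(J).\tag{5}$$

For $i\ne j$, let $\rho_{ij}=Q_t(Z_i=1,Z_j=0)$. These numbers have mean $\bar\rho=sw/(n(n-1))$. Any pair $(i,j)$ can be sent to any pair $(i',j')$ by permuting only these indices, which changes $T$ by at most $c_i+c_j+c_{i'}+c_{j'}$. Thus Eq. 3 gives
$$|\log(\rho_{ij}/\bar\rho)|\le\epsilon(c_i+c_j)+O(u).\tag{6}$$

#### 3.3. Normal approximation

Let $S$ be the sum of $T$ over $N$ independent trials, and set
$$y=\tfrac12\epsilon\sqrt{NJ}.$$
We use the same symbols for laws and their $N$-fold products.

We need a theorem of Shao and Zhang (18). Let $(W,W')$ be exchangeable, put $\Delta=W-W'$, and suppose that $\mathbb E[\Delta\mid W]=\lambda(W+R_0)$ with $0<\lambda<1$. Then
$$\sup_x|\Pr(W\le x)-\Phi(x)|\le\mathbb E|R_0|+\mathbb E\Big|1-\frac{\mathbb E[\Delta^2\mid W]}{2\lambda}\Big|+\frac1\lambda\,\mathbb E\Big|\mathbb E\big[\Delta|\Delta|\ \big|\ W\big]\Big|.\tag{7}$$

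**Lemma 6.** *Uniformly for $0\le t\le\epsilon$, we have $\Lambda''(t)=J(1+O(u))$. Under $Q_t$, the distribution function of the standardized sum $S$ is within $O(u+u/y)$ of $\Phi$.*

*Proof.* For an array $(g_{ij})$, put $U[g]=\frac1n\sum_{i\ne j}Z_i(1-Z_j)g_{ij}$. Suppose that $|g_{ij}|\le(c_i+c_j)^2$. Flipping coordinate $i$ then changes $U[g]$ by at most $2(c_i^2+\operatorname{avg}_jc_j^2)$. By Lemma 5 and Eq. 5,
$$\operatorname{Var}U[g]=O\Big(\sum_j\Big(\pi_j+\frac sn\Big)c_j^4\Big)=O(\kappa^2J).\tag{8}$$

Set $d_{ij}=\alpha_j-\alpha_i$ and $h_{ij}=\min(1,e^{td_{ij}})$. Choose $(i,j)$ uniformly from $\{1,\dots,n\}^2$. If $Z_i=1$ and $Z_j=0$, exchange these coordinates with probability $h_{ij}$. This Metropolis step is reversible for $Q_t$. Let $T'$ be the new value of $T$. Since $U[d]=-T$,
$$\mathbb E[T-T'\mid Z]=\frac{T-R}n,\qquad R=U[d(h-1)],$$
where products of arrays are entrywise. In particular, $\mathbb ER=\mathbb ET$. As $|d(h-1)|\le\epsilon d^2$, Eq. 8 gives $\operatorname{Var}R=O(u^2J)$.

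Next, Eq. 6 gives $|\log(\rho_{ij}h_{ij}/\bar\rho)|\le2\epsilon(c_i+c_j)+O(u)$. With $c=\max(c_i,c_j)$, it follows that
$$d_{ij}^2\,|\rho_{ij}h_{ij}-\bar\rho|=O\big(\bar\rho\,u\,c^2(1+c/\kappa)e^{4uc/\kappa}\big)=O\big(\bar\rho\,u\,c^2e^{c/\kappa}\big).$$
Summing, and using Eq. 4 and $\bar\rho\sum_{i,j}d_{ij}^2=2nJ$, we obtain
$$\mathbb EU[d^2h]=2J(1+O(u)).$$
Exchangeability gives $\mathbb E(T-T')^2=2\mathbb E[T(T-T')]$, that is,
$$\mathbb EU[d^2h]=2\operatorname{Var}T-2\operatorname{Cov}(T,R).$$
The covariance is $O(u\sqrt{J\operatorname{Var}T})$. Hence $\Lambda''(t)=\operatorname{Var}T=J(1+O(u))$.

Now let $b^2=N\operatorname{Var}T$ and $W=(S-\mathbb ES)/b$. Form $W'$ by applying the step to a uniformly chosen trial, and take $\lambda=1/(Nn)$. By Jensen's inequality, we may bound the terms in Eq. 7 after conditioning on all the trials. With sums running over trials, the three terms are at most
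$$\mathbb E\Big|\frac{\sum(R-\mathbb ER)}b\Big|,\qquad\mathbb E\Big|1-\frac{\sum U[d^2h]}{2b^2}\Big|,\qquad\mathbb E\Big|\frac{\sum U[d|d|h]}{b^2}\Big|.$$
The first is $O(u)$. The variable in the second has mean $O(u)$, and the variable in the third has mean zero by exchangeability. By Eq. 8, both have standard deviation $O(\kappa/\sqrt{NJ})=O(u/y)$. ∎

#### 3.4. Testing $P_0$ against $Q_\epsilon$

Assume $y\ge\sqrt u$, so that the error $\eta=O(u+u/y)$ in Lemma 6 is small. Put $\tau=\epsilon J/2$. The midpoint rule has errors
$$e_0=P_0(S>N\tau),\qquad e_1=Q_\epsilon(S\le N\tau).$$
We evaluate them by Cramér's change of measure. By Lemma 6, $\Lambda'(t)=\tau$ for some $t=\frac\epsilon2(1+O(u))$. With $b^2=N\Lambda''(t)$ and $W=(S-N\tau)/b$,
$$e_0=e^{-N(t\tau-\Lambda(t))}\,\mathbb E_{Q_t}\big[e^{-tbW};\,W>0\big],$$
$$e_1=e^{-N(\Lambda(\epsilon)-\Lambda(t)-(\epsilon-t)\tau)}\,\mathbb E_{Q_t}\big[e^{(\epsilon-t)bW};\,W\le0\big].$$
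Taylor's formula at $t$ shows that both prefactors equal $\exp(-\frac12y^2(1+O(u)))$. Both $tb$ and $(\epsilon-t)b$ equal $y(1+O(u))$.

Define $x_0=O(\eta)$ by $\Phi(x_0)=\frac12+2\eta$, and let $\xi$ be standard normal. For $x>0$, the probability $Q_t(0<W\le x)$ lies between $\Pr(x_0<\xi\le x)$ and $\Pr(-x_0<\xi\le x)$. Integrating against $ve^{-vx}\,dx$, for $v>0$, gives
$$e^{v^2/2}\,\bar\Phi(v+x_0)\le\mathbb E_{Q_t}\big[e^{-vW};\,W>0\big]\le e^{v^2/2}\,\bar\Phi(v-x_0).$$
The same argument applies to $-W$, with the endpoint 0 included. Hence both $e_0$ and $e_1$ have the form
$$e^{O(u(1+y^2))}\,\bar\Phi\big(y+O(u(y+1/y))\big).\tag{9}$$

#### 3.5. Transfer to $P_\epsilon$

Normalize $G$ so that $P_\epsilon=e^GQ_\epsilon$, and let $\hat G$ be its sum over the trials. Take expectations under $Q_\epsilon$. Lemma 5 with $\gamma_j=|x|Ku\epsilon c_j$, together with Eq. 5, gives
$$\log\mathbb Ee^{x(\hat G-\mathbb E\hat G)}=O(x^2u^2y^2)\qquad(|x|\le1/u).$$
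Since $\mathbb Ee^{\hat G}=1$, the case $x=1$ shows that $\mathbb E\hat G=O(u^2y^2)$. Therefore $\mathbb Ee^{\pm\hat G/u}\le e^{O(y^2)}$. By Hölder's inequality, every event $E$, which may involve independent randomization, satisfies
$$e^{-O(uy^2)}\,Q_\epsilon(E)^{1+u}\le P_\epsilon(E)\le e^{O(uy^2)}\,Q_\epsilon(E)^{1-u}.\tag{10}$$

Because $\log(1/e_1)=O(1+y^2)$, the error of the midpoint rule under $P_\epsilon$ also has the form in Eq. 9. Conversely, by the Neyman–Pearson lemma, every rule has error at least $e_0$ under $P_0$ or at least $e_1$ under $Q_\epsilon$. In the second case, Eq. 10 bounds its error under $P_\epsilon$ from below by an expression of the same form.

On $[(y-1)/2,\infty)$, the derivative of $-\log\bar\Phi$ is at least a constant times $1+y$. The prefactor in Eq. 9 can thus be absorbed into the argument of $\bar\Phi$. Let $\mathrm{err}_N$ be the least achievable maximum of the two error probabilities. We have proved that, for a constant $K_1$ and all $y\ge\sqrt u$,
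$$\bar\Phi\big(y+K_1u(y+1/y)\big)\le\mathrm{err}_N\le\bar\Phi\big(y-K_1u(y+1/y)\big),\tag{11}$$
and that the midpoint rule achieves the upper bound.

#### 3.6. Solving for $N$

Let $\zeta=\sqrt2\,q$, so that $\bar\Phi(\zeta)=\delta$. The squares of both arguments in Eq. 11 are $y^2+O(u(1+y^2))$. Both arguments are positive once $y^2$ exceeds a large constant times $u$. For a sufficiently large constant $L$, we therefore have:

- If $y^2\ge\zeta^2+Lu(1+\zeta^2)$, then $\mathrm{err}_N\le\delta$.
- If $y^2\le\zeta^2-Lu(1+\zeta^2)$, then $\mathrm{err}_N>\delta$.

When $y<\sqrt u$, the second statement needs one more step. Replace $N$ by a multiple for which $u\le y^2\le2u$. This cannot increase the error, and the error is still at least $\bar\Phi(O(\sqrt u))$. That exceeds $\delta$, because $\zeta^2>Lu$.

Finally, $N=Cy^2/(2\epsilon^2)$. This gives the formula of Theorem 1 with $K_0=L$. The bound on $\kappa$ is Lemma 1(3). ∎

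### 4. Proof of Theorem 2

Consider a sequence of problems, each testing between two product laws. Give each factor a size $v_i>0$, with $\max_iv_i\to0$. Call the sequence *locally normal* if the following holds along every subsequence: for any sets of factors whose total size tends to $\sigma^2\in(0,\infty)$, their log likelihood ratio converges under the null to $\mathcal N(-\sigma^2/2,\sigma^2)$.

When $I<\infty$, differentiability in quadratic mean gives two examples (ref. 6, chapter 7).

- Observations with density $f$ under the null and $f(\cdot-h_i)$ under the alternative, where $\max|h_i|\to0$. Here $v_i=Ih_i^2$.
- Permutation trials on a fixed slate, with $\epsilon\to0$ and $v_i=\epsilon^2J$. The finitely many outcome probabilities are differentiable at zero with logarithmic derivative $T$, and $J>0$ by Eq. 2.

**Lemma 7.** *In a locally normal sequence, suppose that $y=\frac12(\sum_iv_i)^{1/2}$ is bounded away from zero. Then the least maximum error is $\bar\Phi((1+o(1))y)$.*

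*Proof.* Pass to a subsequence on which $y$ converges or tends to infinity. In the first case, the claim follows from the limiting law of the likelihood ratio and the Neyman–Pearson lemma.

In the second case, divide the factors into $\lfloor4y^2\rfloor$ blocks, each of size $1+o(1)$. Let $\ell$ be the log likelihood ratio of a block. Since $\mathbb E_0e^\ell\le1$, the variables $e^{\ell/2}\ell^j$ for $j=0,1,2$ are uniformly integrable. (They are taken to be zero when $\ell=-\infty$.) Thus $\mathbb E_0e^{\ell/2}\to e^{-1/8}$. Under the null law tilted by $e^{\ell/2}$, the variable $\ell$ has mean $o(1)$ and variance $1+o(1)$. These limits are uniform over blocks, since they hold for every sequence of blocks.

Let $\hat\ell$ be the total log likelihood ratio, and let $\tilde{\mathbb E}$ denote expectation under the product of the tilted laws. The least sum of the two errors is
$$\mathbb E_0\min(1,e^{\hat\ell})=\mathbb E_0e^{\hat\ell/2}\cdot\tilde{\mathbb E}e^{-|\hat\ell|/2}.$$
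The first factor is $e^{-(1+o(1))y^2/2}$. By Jensen's inequality, the second lies between $e^{-\tilde{\mathbb E}|\hat\ell|/2}=e^{-o(y^2)}$ and 1. The least maximum error is within a factor of two of this product, which proves the claim. ∎

**Finite information is sufficient.** Let $I_n=\frac1n\sum_ja_j^2$, so that $J(s,w)=swI_n/(n-1)$. This $I_n$ is the second moment of the conditional expectation of $\psi(X_1)$ given the order of $X_1,\dots,X_n$. In the limit these orders determine $F(X_1)$, and hence $X_1$, almost surely. Martingale convergence gives $I_n\to I$.

Take any sequence of parameters with $\epsilon\to0$ and with $y=\frac12\epsilon\sqrt{NJ}$ bounded away from zero. We claim that
$$\mathrm{err}_N=\bar\Phi((1+o(1))y).\tag{12}$$
After passing to a subsequence, either $(s,w)$ is constant, or $n\to\infty$ and $s/n\to p\in[0,1]$. Lemma 7 settles the first case. In the second, $J=(1+o(1))Isw/n$.

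For the lower bound on the error, shift the strong items by $\epsilon w/n$ and the weak items by $-\epsilon s/n$. This produces the same law of rankings as the original alternative. Revealing the scores can only help. The total size of the resulting problem is $NI\epsilon^2sw/n=(4+o(1))y^2$, so Lemma 7 applies.

For the upper bound, fix $\eta>0$. A ranking of the slate gives independent rankings of disjoint subslates. We choose $k$ subslates of one fixed composition $(s_0,w_0)$, as follows.

- If $0<p<1$, take $s_0+w_0$ large, $s_0/(s_0+w_0)$ close to $p$, and $k=\lfloor\min(s/s_0,w/w_0)\rfloor$.
- If $p=0$, take $s_0=1$, $w_0$ large, and $k=s$. The case $p=1$ is symmetric.

Since $I_n\to I$, these choices can be made so that eventually $kJ(s_0,w_0)\ge(1-\eta)J(s,w)$. Apply Lemma 7 to the $Nk$ subslates and let $\eta\to0$. This proves Eq. 12.

Now let $s,w$, and $\delta\le1/4$ vary arbitrarily as $\epsilon\to0$. Put $x=Cq^2/\epsilon^2$ and fix $0<\eta<1$. By Eq. 12, $\lceil(1+\eta)x\rceil$ trials eventually suffice. The largest positive integer below $(1-\eta)x$, if one exists, is at least $(1-\eta)x/2$. So Eq. 12 applies to it as well, and shows that it eventually fails. This proves statement 2, with $C$ as in Eq. 1.

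**Finite information is necessary.** Assume statement 2 and take $s=1$. Let
$$B(\epsilon)=\int\sqrt{f(x)f(x-\epsilon)}\,dx.$$
Then $0<B(\epsilon)<1$ for small $\epsilon>0$. Given the scores of $N$ strong items, the least sum of errors lies between $B^{2N}/2$ and $B^N$, by the standard Bhattacharyya bounds. The weak scores add no information, so
$$N^*\ge\frac{\log(1/(4\delta))}{2\log(1/B(\epsilon))}\qquad\text{for every }w.$$
Fix one small $\epsilon$ and let $\delta\to0$. Since $q^2\sim\log(1/\delta)$, statement 2 gives $\inf_wC(1,w)>0$.

Next, fix any small $\epsilon$ and let $N=\lceil3/(1-B(\epsilon))\rceil$, so that $B^N\le e^{-3}$. As $w\to\infty$, the ranking in each trial determines the value of $F$ at the strong score. This value determines the score, unless it is one of the countably many values that $F$ takes on a whole interval. Those values have probability zero under the null, so we may declare a difference when one occurs.

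The limiting experiment therefore admits a sum of errors at most $e^{-3}$. By martingale convergence, $N$ trials achieve $\delta=1/4$ for all large $w$. Statement 2 and $\inf_wC(1,w)>0$ now give
$$\big\|\sqrt f-\sqrt{f(\cdot-\epsilon)}\big\|_2^2=2(1-B(\epsilon))=O(\epsilon^2).$$
Thus $\sqrt f$ has bounded difference quotients in $L^2$, and hence a weak derivative in $L^2$. It follows that $f$ has an absolutely continuous version with $I=4\|(\sqrt f)'\|_2^2<\infty$. ∎

### 5. Proof of Theorem 3

An Ordinal trial is a Bernoulli observation with null probability $p=s/n$ and log odds ratio $r$. By Chernoff's theorem (19), $N^*\sim\log(1/\delta)/D$ as $\delta\to0$, where
$$D=\max_{0\le x\le1}\big(x\phi(r)-\phi(xr)\big),\qquad\phi(t)=\log(1-p+pe^t).$$
Uniformly in $p$ and for $|t|\le1$,
$$\phi(t)=pt+p(1-p)\big(t^2/2+(1-2p)t^3/6+O(t^4)\big).$$
Hence $D=\frac18p(1-p)r^2\big(1+\frac12(1-2p)r+O(r^2)\big)$. Since $J=p(1-p)\big(\frac{na_k}{n-1}\big)^2$, for small $r\neq0$ we get
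$$\mathcal R=\frac{\epsilon^2J}{8D}=\Big(\frac{\epsilon na_k}{(n-1)r}\Big)^2\Big(1-\frac{(1-2p)r}2+O(r^2)\Big).\tag{13}$$
If $r=0$, then $\mathcal R=\infty$.

For part 1, we have $a_n=1-H_n$ and $p=1/3$. By Lemma 3, the first factor in Eq. 13 is $1+O(\epsilon)$, and $r=-\epsilon H_n+O(\epsilon)$. The claim follows.

For part 2, we have $a_k\to a$. Under Gumbel noise, a ranking is generated by successive choices with weight $e^\epsilon$ for the strong item and weight 1 for each weak item. The strong item therefore has rank $k$ with probability
$$\frac{e^\epsilon}{n-k+e^\epsilon}\prod_{j=1}^{k-1}\frac{n-j}{n-j+e^\epsilon}=\frac{1+o(1)}n\,e^{\epsilon-(1-a)(e^\epsilon-1)}.$$
So
$$r\to\epsilon-(1-a)(e^\epsilon-1)=\epsilon a-(1-a)\epsilon^2/2+O(\epsilon^3).$$
Substitution in Eq. 13 gives the stated expansion. If $a=1-\epsilon/(e^\epsilon-1)$, then $r\to0$ while $a_k\to a>0$, so $\mathcal R\to\infty$. ∎
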